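\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks

\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\Class}{\mathcal{C}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\edet}{e^{\mathrm{det}}}
\newcommand{\eran}{e^{\mathrm{ran}}}

\begin{document}

\title{Optimal Rates for Computing the Limits\\ of Boundedly Regular Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
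\maketitle

\begin{abstract}
We ask how quickly the limit of the dynamical system $\dot x=T(x)-x$ can be computed from $N$ evaluations of a nonexpansive operator $T$ on an infinite-dimensional Hilbert space. For operators which are boundedly H\"older regular with exponent $\gamma$, Csetnek, Eberhard \& Tam (2021) proved that trajectories converge with order $\rho=\frac{\gamma}{2(1-\gamma)}$. Although restarted methods approach the fixed point set with order $2\rho$, we show that no method approaches the limit of the trajectory with worst-case order better than $\rho$. For every regularity constant $\kappa\geq3$, the optimal order is $\min\{\rho,1\}$ for deterministic methods and $\min\{\rho,3/2\}$ for randomised ones. For the limit of the Krasnoselskii--Mann iteration, with parameters bounded away from $0$ and $1$, it is $\rho$. Under linear regularity with constant $\kappa\geq40$, the deterministic cost of a small error $\varepsilon$ has order $\kappa^2\log(1/\varepsilon)+\kappa/\varepsilon$ for the continuous system and $\kappa^2\log(1/\varepsilon)$ for the discrete one.
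\end{abstract}

\paragraph{Mathematics Subject Classification (MSC2020).} 47J25 $\cdot$ 47H09 $\cdot$ 65L70 $\cdot$ 65Y20

\section{Introduction}
Throughout, $\Hilbert$ is a separable, infinite-dimensional real Hilbert space and $T\colon\Hilbert\to\Hilbert$ is a nonexpansive operator with $\Fix T\neq\emptyset$. We are concerned with the continuous-time system
\begin{equation}\label{eq:flow}
 \dot x(t)=\lambda(t)\bigl(T(x(t))-x(t)\bigr),\quad x(0)=x_0,
\end{equation}
and with its discrete counterpart, the \emph{Krasnoselskii--Mann iteration}
\begin{equation}\label{eq:km}
 x_{k+1}=x_k+\lambda_k\bigl(T(x_k)-x_k\bigr).
\end{equation}
We always assume that $\lambda\colon[0,+\infty)\to[0,1]$ is measurable with $\lambda^*:=\inf_t\lambda(t)>0$, and that $(\lambda_k)\subseteq[0,1]$ satisfies $\inf_k\lambda_k(1-\lambda_k)>0$.

By a theorem of Bo\c{t} \& Csetnek \cite{BC}, the solution of \eqref{eq:flow} has a weak limit $\bar x\in\Fix T$. Rates become available under an error bound of the form
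\begin{equation}\label{eq:reg}
 \dist(y,\Fix T)\leq\kappa\|y-T(y)\|^\gamma,
\end{equation}
which is called \emph{linear regularity} if $\gamma=1$ and \emph{H\"older regularity} if $\gamma\in(0,1)$.

\begin{theorem}[Csetnek, Eberhard \& Tam {\cite[Section~3]{CET}}]\label{th:cet}
Suppose that \eqref{eq:reg} holds on a set containing the solution $x$ of \eqref{eq:flow}.
\begin{enumerate}[(i)]
\item If $\gamma=1$, then $\|x(t)-\bar x\|\leq2\exp\bigl(-\frac{\lambda^*t}{2\kappa^2}\bigr)\dist(x_0,\Fix T)$.
\item If $\gamma\in(0,1)$, then $\|x(t)-\bar x\|=O(t^{-\rho})$, where $\rho:=\frac{\gamma}{2(1-\gamma)}$.
\end{enumerate}
\end{theorem}

The corresponding rates for \eqref{eq:km} are due to Bauschke, Noll \& Phan \cite{BNP} and Borwein, Li \& Tam \cite{BLT}. Recently, Marcavillaca \& Rold\'an \cite{MR} obtained an exponential rate and the same order $\rho$ for Yosida flows, assuming an error bound only near $\bar x$.

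If any fixed point will do, these rates can be beaten. Restarted methods replace $\kappa^2$ by $\kappa$ and $\rho$ by $2\rho$. See \cite{AHLL,D,PR} for results of this kind and accompanying lower bounds, and Remark~\ref{re:halpern} for a derivation in our setting. However, Theorem~\ref{th:cet} concerns one particular fixed point, namely the one that the system selects. For affine $T$, the faster methods find this same point. For nonlinear $T$ they need not, and lower bounds for finding an arbitrary fixed point cannot exclude any order between $\rho$ and $2\rho$.

In this work, we prove that the exponent $\rho$ and the factor $\kappa^2$ cannot be improved by any method which approximates $\bar x$ from evaluations of $T$. The method may be randomised, may evaluate $T$ anywhere, and may even be told the set $\Fix T$. We also determine when the rates are attained, and here the two systems differ. The table lists the optimal orders obtained in Theorems~\ref{th:hoelder} and~\ref{th:linear}, for $\dist(x_0,\Fix T)\leq1$.

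\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & $\gamma<1$, $\kappa\geq3$: & $\gamma=1$, $\kappa\geq40$: \\
Limit and methods & error after $N$ evaluations & evaluations for small error $\varepsilon$\\ \hline
\eqref{eq:km}, either kind & $N^{-\rho}$ & $\kappa^2\log(1/\varepsilon)$\\
\eqref{eq:flow}, deterministic & $N^{-\min\{\rho,1\}}$ & $\kappa^2\log(1/\varepsilon)+\kappa/\varepsilon$\\
\eqref{eq:flow}, randomised & $N^{-\min\{\rho,3/2\}}$ & at least $\kappa^2\log(1/\varepsilon)$
\end{tabular}
\end{center}

Thus \eqref{eq:km} is an optimal method for computing its own limit. The order in Theorem~\ref{th:cet}(ii) can be realised deterministically precisely when $\gamma\leq2/3$, and with randomisation precisely when $\gamma\leq3/4$.

Our proofs borrow from several places. Operators which reveal one hidden coordinate per evaluation go back to Nemirovsky \& Yudin \cite{NY}, and their robust versions for randomised methods appear in \cite{WS,CDHS}. What is new here is a chain which satisfies an error bound with constant $\kappa$ and yet carries a signal across about $\kappa^2$ coordinates. The orders $1$ and $3/2$ are classical for Lipschitz integrands \cite{Bak} and for Lipschitz initial value problems on a bounded interval \cite{Kac,HM}. To reach the limit of a trajectory, we need error estimates whose constants do not depend on the length of the interval.

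\bigskip

Section~\ref{s:setting} fixes the classes of operators and of methods. Section~\ref{s:chain} contains the main construction, which applies to both systems, and Section~\ref{s:spiral} gives a second one for continuous time. A discretisation of \eqref{eq:flow} is analysed in Section~\ref{s:scheme}. The optimal rates are then deduced in Section~\ref{s:rates}.

\section{Regular Operators and Methods for Their Limits}\label{s:setting}
In this section, we make the problem precise. After a translation, the initial point is $x_0=0$. Since $\lambda$ only changes the time scale in \eqref{eq:flow}, it has no effect on the limit, and we take $\lambda\equiv1$. We write $P_C$ for the projector onto a closed convex set $C$, and $\mathbb B(z,R)$ for a closed ball.

\begin{definition}[Regularity classes]
For $\gamma\in(0,1]$ and $\kappa>0$, the class $\Class(\gamma,\kappa)$ consists of the nonexpansive operators $T\colon\Hilbert\to\Hilbert$ such that $\dist(0,\Fix T)\leq1$ and \eqref{eq:reg} holds for all $y\in\mathbb B(0,2)$.
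\end{definition}

Along either system, the distance to each fixed point is nonincreasing. Both therefore stay in $\mathbb B(P_{\Fix T}(0),1)\subseteq\mathbb B(0,2)$, where \eqref{eq:reg} applies.

\begin{definition}[Methods and minimal errors]
A \emph{deterministic method with $N$ evaluations} evaluates $T$ at $N$ successive points and returns a point $\mathcal M(T)$. Each of these points is an arbitrary measurable function of the values obtained before it. In a \emph{randomised} method, they may also depend on a random seed. For either system, with limit $\bar x(T)$, and for $N\geq1$, we set
$$ \eran_N:=\inf_{\mathcal M}\ \sup_{T\in\Class(\gamma,\kappa)}\mathbb E\|\mathcal M(T)-\bar x(T)\|, $$
where $\mathcal M$ ranges over randomised methods with $N$ evaluations. Restricting to deterministic methods defines $\edet_N\geq\eran_N$.
\end{definition}

\begin{remark}\label{re:halpern}
Halpern's iteration $y_{k+1}=\frac1{k+2}y_0+\frac{k+1}{k+2}T(y_k)$ satisfies $\|y_k-T(y_k)\|\leq\frac2{k+1}\dist(y_0,\Fix T)$ \cite{L}. It stays in every ball which is centred at a fixed point and contains $y_0$. By \eqref{eq:reg}, an upper bound $R$ for the distance to $\Fix T$ is therefore halved after $\lceil2R(2\kappa/R)^{1/\gamma}\rceil$ steps. Restarting after each halving gives distance $O(N^{-2\rho})$ if $\gamma<1$, and distance $\varepsilon$ after $O(\kappa\log(1/\varepsilon))$ steps if $\gamma=1$.

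If $T$ is affine, then $y-T(y)$ is always orthogonal to the affine subspace $\Fix T$. All of these iterates then have projection $P_{\Fix T}(0)=\bar x$, so they converge to $\bar x$ at the faster rates. In particular, our lower bounds cannot be proved with affine operators.
\end{remark}

Our examples will be built on finite-dimensional spaces in the following normalised form.

\begin{definition}[Models]
Let $\kappa_0\geq1$. A \emph{$\kappa_0$-model} is a nonexpansive operator $T$ on a Euclidean space $E$, together with an initial point $x_0\in E$, such that
$$ \dist(x_0,\Fix T)\leq1,\quad \dist(T(y),\Fix T)\leq1,\quad \dist(y,\Fix T)\leq\kappa_0\|y-T(y)\|\quad\forall y\in E. $$
\end{definition}

\begin{lemma}\label{l:scale}
Given a $\kappa_0$-model, identify $E$ with a subspace of $\Hilbert$ and, for $R\in(0,1]$, define
$$ T_R(y):=R\bigl(T(x_0+P_E(y)/R)-x_0\bigr). $$
Then, with $v:=\|y-T_R(y)\|$, we have
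\begin{equation}\label{eq:scale}
 \dist(y,\Fix T_R)\leq\min\{\kappa_0v,\,v+R\}\quad\forall y\in\Hilbert.
\end{equation}
Consequently $T_1\in\Class(1,\kappa_0)$, and $T_R\in\Class(\gamma,3)$ when $\gamma\in(0,1)$ and $R=\kappa_0^{-2\rho}$.
\end{lemma}
\begin{proof}
The operator $T_R$ is nonexpansive with $\Fix T_R=R(\Fix T-x_0)$, so $\dist(0,\Fix T_R)\leq R$. The first bound in \eqref{eq:scale} follows by splitting $y$ along $E\oplus E^\perp$, and the second from $\dist(T_R(y),\Fix T_R)\leq R$. If $R=\kappa_0^{-2\rho}$, then
$$ \dist(y,\Fix T_R)\leq v+\min\{\kappa_0v,R\}\leq v+(\kappa_0v)^\gamma R^{1-\gamma}=v+v^\gamma. $$
This is at most $2v^\gamma$ when $v\leq1$. When $v>1$ and $\|y\|\leq2$, we have $\dist(y,\Fix T_R)\leq3\leq3v^\gamma$.
\end{proof}

If $\bar x$ is the limit for $T$ started at $x_0$, then $R(\bar x-x_0)$ is the limit for $T_R$ started at $0$. Also, one evaluation of $T$ yields one of $T_R$. Hence an error lower bound for a family of models with common $E$ and $x_0$ carries over to the rescaled operators, multiplied by $R$.

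\section{Lower Bounds for Both Systems}\label{s:chain}
In this section, we construct operators whose fixed point set is a known segment, and whose limit is one of its two endpoints. The endpoint is chosen only when an oscillation reaches the far end of a long chain of coordinates. Every $L$th coordinate of the chain is a resonator with frequency $1/L$. Each resonator attenuates constant signals by a factor of at least two, which gives an error bound with constant $O(L)$. A signal at the resonant frequency, however, survives for about $L^2$ coordinates.

Fix integers $L\geq4$ and $N\geq1$. Set $\omega:=1/L$ and $n:=L\lceil N/L\rceil$. For $j\in\{0,\dots,n\}$, let
$$ a_j:=\begin{cases}\omega & \text{if } j\in\{0,n\},\\ \sqrt\omega/2 & \text{if $L$ divides $j$ and } 0<j<n,\\ 1&\text{otherwise.}\end{cases} $$
On $\mathbb C^{n+1}$, with standard basis $e_0,\dots,e_n$, define the linear operator $U$ by
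$$ (Uz)_j:=(1-a_j^2)z_j+a_ja_{j-1}z_{j-1}, $$
where terms with index $-1$ are zero. Complex spaces are regarded as real Euclidean spaces whenever they serve as the domain of a model.

\begin{lemma}\label{l:chain}
The operator $U$ has the following properties.
\begin{enumerate}[(i)]
\item $\|U\|\leq1$.
\item The vector $g:=\bigl((1+\omega^2)\Id-U\bigr)^{-1}e_0$ satisfies $g_n\geq\frac1{4\omega^2}\exp(-5\omega^2n)$.
\item If $y_j=\theta_jz_j$ with $\theta_j\in[0,1]$ for all $j$, then $\|z\|\leq6L\|z-e^{\ii\omega}Uy\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i):~Let $\Lambda:=\operatorname{diag}(a_j)$ and let $V$ be the shift $(Vz)_j=z_{j-1}$. Then
$$ U=\Id-\Lambda^2+\Lambda V\Lambda=W^*(\Id\oplus V)W, $$
where $Wz:=\bigl((\Id-\Lambda^2)^{1/2}z,\Lambda z\bigr)$ is an isometry.

(ii):~We have $g_0=1/(2\omega^2)$ and $a_jg_j=(1+\omega^2/a_j^2)^{-1}a_{j-1}g_{j-1}$ for $j\geq1$. Therefore
$$ g_n=\frac1{4\omega^2}\prod_{j=1}^{n-1}\Bigl(1+\frac{\omega^2}{a_j^2}\Bigr)^{-1}\geq\frac1{4\omega^2}\exp\Bigl(-\omega^2\sum_{j=1}^{n-1}a_j^{-2}\Bigr), $$
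and the last sum is at most $n+(n/L)\cdot4L=5n$.

(iii):~Let $r:=z-e^{\ii\omega}Uy$ and $b_j:=a_j|z_j|$. The $j$th coordinate of $r$ gives
$$ \bigl|1-\theta_j(1-a_j^2)e^{\ii\omega}\bigr|\,|z_j|\leq a_jb_{j-1}+|r_j|. $$
If $L$ does not divide $j$, this reads $b_j=|z_j|\leq b_{j-1}+|r_j|$. If $L$ divides $j$, then $a_j\leq\sqrt\omega/2$ and the first factor on the left is at least $\sin\omega\geq\omega/2$. In that case,
\begin{equation}\label{eq:resonator}
 |z_j|\leq\sqrt L\,b_{j-1}+2L|r_j|\quad\text{and}\quad b_j\leq\tfrac12b_{j-1}+\sqrt L\,|r_j|.
\end{equation}
Group the indices $0,\dots,n$ into blocks $kL\leq j<(k+1)L$. Let $B_k$ be the largest $b_j$ in the $k$th block and let $R_k$ be the Euclidean norm of $r$ on that block. By the preceding estimates and the Cauchy--Schwarz inequality, $B_k\leq\frac12B_{k-1}+\sqrt{2L}\,R_k$. Taking Euclidean norms in $k$ gives $\|B\|\leq2\sqrt{2L}\,\|r\|$. Using the first inequality in \eqref{eq:resonator} for the multiples of $L$, we conclude that
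$$ \|z\|^2\leq L\|B\|^2+\bigl(\sqrt L\,\|B\|+2L\|r\|\bigr)^2\leq\bigl(8+(2\sqrt2+2)^2\bigr)L^2\|r\|^2\leq36L^2\|r\|^2, $$
as required.
\end{proof}

We now hide the chain in a larger space and attach one real coordinate to its end. Set
\begin{equation}\label{eq:params}
 \beta:=\frac{\exp(-5\omega^2n)}{50},\quad\delta:=\frac{\omega^2\beta}{4\sqrt{n+1}},\quad Q:=\Bigl\lceil\frac{2N}{\delta^2}\Bigr\rceil,\quad E:=\mathbb C^{(n+1)\times Q}\times\mathbb R.
\end{equation}
Denote the standard basis of $\mathbb C^{(n+1)\times Q}$ by $(e_{j,l})$, where $0\leq j\leq n$ and $1\leq l\leq Q$. Let $S$ be the map on this space which first projects onto the unit ball and then replaces each nonzero entry $w$ by $(1-\delta/|w|)_+w$. The second step is soft thresholding, so $S$ is nonexpansive. Note that $S(z)$ never has more than $\delta^{-2}$ nonzero entries.

Let $\sigma\in\{-1,1\}$ and $\pi=(\pi_1,\dots,\pi_n)\in\{1,\dots,Q\}^n$. Put $\pi_0:=1$ and let $J$ be the linear isometry with $Je_j=e_{j,\pi_j}$. Given $(z,u)\in E$, define
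\begin{equation}\label{eq:steps}
 y:=J^*S(z),\quad\tilde u:=P_{[-\beta,\beta]}(u),\quad p:=\tfrac12\bigl(|y_n|-\beta-\sigma\tilde u\bigr)_+,\quad\tilde y:=y-p\frac{y_n}{|y_n|}e_n.
\end{equation}
Here $0\leq p\leq|y_n|/2$, and we take $\tilde y=y$ if $y_n=0$. Finally, set
$$ T_{\pi,\sigma}(z,u):=\bigl(e^{\ii\omega}JU\tilde y,\ \tilde u+\sigma p\bigr),\qquad x_0:=(e_{0,1},0). $$

\begin{lemma}\label{l:model}
Each $T_{\pi,\sigma}$, with initial point $x_0$, is a $10L$-model with $\Fix T_{\pi,\sigma}=\{0\}\times[-\beta,\beta]$.
\end{lemma}
\begin{proof}
The point $(\tilde y,\tilde u+\sigma p)$ is the projection of $(y,\tilde u)$ onto the closed convex set $\{(y',u'):|y'_n|\leq\beta+\sigma u'\}$. Together with Lemma~\ref{l:chain}(i), this exhibits $T_{\pi,\sigma}$ as a composition of nonexpansive maps.

Every point of $F:=\{0\}\times[-\beta,\beta]$ is fixed, and $\dist(x_0,F)=1$. Write $(r,r'):=(z,u)-T_{\pi,\sigma}(z,u)$. Each $\tilde y_j$ equals $(J^*z)_j$ times a number in $[0,1]$, so $\|J^*z\|\leq6L\|J^*r\|$ by Lemma~\ref{l:chain}(iii). The components of $z$ and $r$ orthogonal to the range of $J$ coincide. Thus $\|z\|\leq6L\|r\|$. Since $|u-\tilde u|\leq|r'|+p\leq|r'|+\|z\|/2$, we obtain
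$$ \dist((z,u),F)\leq\|z\|+|u-\tilde u|\leq9L\|r\|+|r'|\leq10L\|(r,r')\|. $$
In particular, there are no other fixed points. Lastly, $\dist^2(T_{\pi,\sigma}(z,u),F)\leq\|\tilde y\|^2+p^2\leq\|y\|^2\leq1$.
\end{proof}

The next lemma shows that the oscillation does reach the end of the chain.

\begin{lemma}\label{l:limit}
For the operator $T_{\pi,\sigma}$ and the initial point $x_0$, both \eqref{eq:flow} and \eqref{eq:km} converge to $(0,\sigma\beta)$.
\end{lemma}
\begin{proof}
By the symmetry $u\mapsto-u$, we may take $\sigma=1$. The first component of either system stays in the range of $J$, which we identify with $\mathbb C^{n+1}$. It also stays in the unit ball, because the origin is a fixed point. Hence $|z_j-y_j|\leq\delta$ throughout.

Consider first \eqref{eq:flow}, which reads
$$ \dot z=e^{\ii\omega}U\tilde y-z,\quad\dot u=\tilde u-u+p,\quad z(0)=e_0,\quad u(0)=0. $$
We have $\dot u\geq0$ whenever $u\leq\beta$. Thus $u\geq0$, and if $u$ ever reaches $\beta$, then it never falls below $\beta$ again. In that case the limit, being a fixed point, is $(0,\beta)$. Suppose, for a contradiction, that $u(t)<\beta$ for all $t$. Then $\dot u=p$ and so, by \eqref{eq:steps},
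\begin{equation}\label{eq:contra}
 \int_0^{+\infty}p\,dt\leq\beta,\qquad|z_n|\leq2\beta+\delta+2p,\qquad\|z-\tilde y\|\leq\delta\sqrt{n+1}+p.
\end{equation}
Let $s:=(1+\omega^2)e^{\ii\omega}-1$, and note that $\operatorname{Re}s\geq(1+\omega^2)(1-\omega^2/2)-1\geq\omega^2/4$. For a bounded function $f$, write $\mathcal Lf:=\int_0^{+\infty}e^{-st}f(t)\,dt$. For constants $a,b\geq0$, we then have
\begin{equation}\label{eq:laplace}
 \|f\|\leq a+bp\quad\Longrightarrow\quad\|\mathcal Lf\|\leq4a\omega^{-2}+b\beta.
\end{equation}
In view of \eqref{eq:params} and \eqref{eq:contra}, this gives
\begin{equation}\label{eq:small}
 |(\mathcal Lz)_n|\leq(8\beta+4\delta+2\omega^2\beta)\omega^{-2}\leq9\beta\omega^{-2}\quad\text{and}\quad\|\mathcal L(z-\tilde y)\|\leq2\beta.
\end{equation}
On the other hand, integration by parts yields
\begin{equation}\label{eq:parts}
 s\mathcal Lz-e_0=e^{\ii\omega}U\mathcal L\tilde y-\mathcal Lz,
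\end{equation}
which rearranges to $\bigl((1+\omega^2)\Id-U\bigr)\mathcal Lz=e^{-\ii\omega}e_0-U\mathcal L(z-\tilde y)$. By Lemma~\ref{l:chain}(i), the operator on the left has an inverse of norm at most $\omega^{-2}$. Lemma~\ref{l:chain}(ii) therefore implies
$$ |(\mathcal Lz)_n|\geq g_n-2\beta\omega^{-2}\geq\bigl(\tfrac{50}4-2\bigr)\beta\omega^{-2}>9\beta\omega^{-2}, $$
contradicting \eqref{eq:small}.

For \eqref{eq:km}, we index iterates by superscripts. As before, $u^k\geq0$, and $u^k\geq\beta$ implies $u^{k+1}\geq\beta$. If $u^k<\beta$ for all $k$, then \eqref{eq:contra} holds with $\sum_k\lambda_kp^k$ in place of the integral. Set
$$ \alpha_k:=\prod_{l<k}(1+\lambda_ls)^{-1},\qquad\mathcal Lf:=\sum_{k\geq0}\lambda_k\alpha_{k+1}f^k. $$
From $|\alpha_k|\geq(1+\lambda_k\operatorname{Re}s)|\alpha_{k+1}|$, we get $|\alpha_k|\leq1$, $\alpha_k\to0$ and $\sum_k\lambda_k|\alpha_{k+1}|\leq1/\operatorname{Re}s$. This proves \eqref{eq:laplace}. Since $\alpha_k-\alpha_{k+1}=s\lambda_k\alpha_{k+1}$, summation by parts gives $\sum_k\alpha_{k+1}(z^{k+1}-z^k)=s\mathcal Lz-e_0$, which is \eqref{eq:parts}. The same contradiction follows.
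\end{proof}

We can now state our main lower bound.

\begin{theorem}\label{th:chain}
Let $L\geq4$ and $N\geq1$ be integers, and draw $(\pi,\sigma)$ uniformly at random. Let $\bar x$ be the common limit of \eqref{eq:flow} and \eqref{eq:km} for the $10L$-model $T_{\pi,\sigma}$. Then every randomised method $\mathcal M$ with $N$ evaluations satisfies
$$ \mathbb P\Bigl(\|\mathcal M(T_{\pi,\sigma})-\bar x\|\geq\tfrac1{200}\exp(-5N/L^2)\Bigr)\geq\frac14. $$
\end{theorem}
\begin{proof}
For $k\in\{1,\dots,N\}$, let $T^{[k]}$ be defined like $T_{\pi,\sigma}$, except that $y_k,\dots,y_n$ in \eqref{eq:steps} are replaced by zero. As $k\leq n$, we then have $p=0$, and $U\tilde y$ is supported on $\{0,\dots,k\}$. Thus $T^{[k]}$ depends only on $\pi_1,\dots,\pi_k$.

Consider the auxiliary run of $\mathcal M$ in which the $k$th evaluation is answered by $T^{[k]}$. Its $k$th evaluation point $(z,u)$ depends only on the seed and on $\pi_1,\dots,\pi_{k-1}$. Since $S(z)$ has at most $\delta^{-2}$ nonzero entries, the probability that one of them has position $(j,\pi_j)$ with $j\geq k$ is at most $\delta^{-2}/Q\leq1/(2N)$. With probability at least $1/2$, this happens for no $k$. On that event, the auxiliary run coincides with the true run for both values of $\sigma$.

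The event and the output of the auxiliary run do not involve $\sigma$. That output is at distance at least $\beta$ from one of the points $(0,\pm\beta)$. By Lemma~\ref{l:limit}, the error is therefore at least $\beta$ with probability at least $1/4$. Finally, $n\leq N+L$ and $e^{5/L}<4$ give $\beta\geq\frac1{200}\exp(-5N/L^2)$.
\end{proof}

\section{Further Lower Bounds in Continuous Time}\label{s:spiral}
The limit of \eqref{eq:flow} depends on the values of $T$ along an entire curve. In this section, we exploit this by making the limit an integral over a long spiral, to which Bakhvalov's argument with disjoint bumps \cite{Bak} applies. Three real dimensions suffice.

\begin{theorem}\label{th:spiral}
Let $L\geq2$ and $N\geq L^2/8$ be integers. There is a finite family of $2L$-models on $\mathbb C\times\mathbb R$, all with initial point $(1,0)$, on which the worst-case expected error of a method with $N$ evaluations for the limit of \eqref{eq:flow} is at least
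\begin{enumerate}[(i)]
\item $2^{-15}LN^{-1}$ if the method is deterministic, and
\item $2^{-16}LN^{-3/2}$ if it is randomised.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\omega:=1/L$, $\mu:=\omega^2$, $\tau:=L^2/(8N)\leq1$ and $w:=\omega\tau/4\leq1/8$. Let $z(t):=e^{(-\mu+\ii\omega)t}$ and $z_j:=z(j\tau)$ for $j\in\{1,\dots,2N\}$. Then $|z_j|\geq e^{-1/4}>3/4$. For $j<l$ and $s:=(l-j)\tau$, we have
$$ |z_j-z_l|\geq\tfrac34\bigl|1-e^{(-\mu+\ii\omega)s}\bigr|\geq\begin{cases}\frac34\sin(\omega s)\geq\omega s/2&\text{if }\omega s\leq1,\\[2pt] \frac34(1-e^{-\omega})\geq\omega/2&\text{if }\omega s>1.\end{cases} $$
So the open discs with centres $z_j$ and radius $w$ are disjoint and lie in $\{|z|\geq1/2\}$. For $\sigma\in\{-1,1\}^{2N}$, put
$$ f(z):=\frac18\sum_{j=1}^{2N}\sigma_j\bigl(w-|z-z_j|\bigr)_+. $$
Then $|f(z)|\leq|z|^2/4$ everywhere and $|\nabla f(z)|\leq|z|/4$ almost everywhere. On the cylinder $Z:=\{|z|\leq1,\ |u|\leq1/4\}$, define
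$$ G(z,u):=\bigl((1-\mu+\ii\omega)z,\ (1-\mu|z|^2)u+\mu f(z)\bigr), $$
and let $T:=G\circ P_Z$. Note that $|1-\mu+\ii\omega|^2\leq1-\frac34\mu$ and $G(Z)\subseteq Z$.

We first check that $T$ is a $2L$-model. At almost every point of $Z$, the derivative of the second component of $G$ in a direction $(\xi,\eta)$ has square at most
$$ \Bigl((1-\mu|z|^2)|\eta|+\tfrac34\mu|z||\xi|\Bigr)^2\leq(1-\mu|z|^2)\eta^2+\tfrac9{16}\mu|\xi|^2, $$
by the Cauchy--Schwarz inequality. The derivative of the Lipschitz map $G$ thus has norm at most one, and $T$ is nonexpansive. The segment $F:=\{0\}\times[-\frac14,\frac14]$ is fixed, and every point of $Z$ is within distance $1$ of it. Write $(\theta z,\tilde u):=P_Z(z,u)$, where $\theta\in(0,1]$, and $(r,r'):=(z,u)-T(z,u)$. Then
$$ |r|=|1-\theta(1-\mu+\ii\omega)|\,|z|\geq\frac{\omega|z|}{|1-\mu+\ii\omega|}\geq\omega|z|\quad\text{and}\quad|u-\tilde u|\leq|r'|+\tfrac12|z|. $$
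Hence $\dist((z,u),F)\leq\frac32L|r|+|r'|\leq2L\|(r,r')\|$, as needed.

The solution of \eqref{eq:flow} is $(z(t),u(t))$, where $\dot u=-\mu|z|^2u+\mu f(z)$ and $u(0)=0$. Indeed, this curve stays in $Z$ since $|u|\leq\frac\mu4\int_0^{+\infty}|z|^2\,dt=\frac18$. Solving the linear equation shows that the limit is $(0,\bar u)$ with
$$ \bar u=\mu\int_0^{+\infty}e^{-|z(t)|^2/2}f(z(t))\,dt=\sum_{j=1}^{2N}\sigma_jc_j, $$
where the numbers $c_j$ do not depend on $\sigma$. As $|\dot z|\leq2\omega$, they satisfy
$$ c_j\geq\frac\mu{16}\int_0^{+\infty}\bigl(w-2\omega|t-j\tau|\bigr)_+\,dt=\frac{\omega w^2}{32}=\frac L{2^{15}N^2}=:c. $$

An evaluation of $T$ involves at most one sign $\sigma_j$, whose index is determined by the evaluation point. Hence at least $N$ signs are unseen in any run. Run a deterministic method with all signs positive, and then reverse the unseen ones. The output is unchanged while $\bar u$ moves by at least $2Nc$, which proves (i).

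For (ii), draw $\sigma$ uniformly and condition on the seed and on the signs which were seen. The output is then fixed, and the unseen signs remain independent and uniform. Their contribution $X$ to $\bar u$ is symmetric, so the conditional expected error is at least $\mathbb E|X|$. By Khintchine's inequality, $\mathbb E|X|\geq\frac12(\mathbb EX^2)^{1/2}\geq\frac12c\sqrt N$.
\end{proof}

\section{Discretisation of Trajectories}\label{s:scheme}
In this section, we give the method which will match the lower bounds. No regularity is needed for its analysis. Let $A:=\Id-T$, so that $\dot x=-A(x)$. Nonexpansivity of $T$ is equivalent to
\begin{equation}\label{eq:coco}
 \|A(y)-A(y')\|^2\leq2\langle A(y)-A(y'),y-y'\rangle\quad\forall y,y'\in\Hilbert.
\end{equation}
We denote the speed of the trajectory by $v(t):=\|\dot x(t)\|$.

\begin{lemma}\label{l:speed}
The function $v$ is nonincreasing, and $\|\dot x(t)-\dot x(s)\|^2\leq(t-s)\bigl(v(s)^2-v(t)^2\bigr)$ for $0\leq s\leq t$.
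\end{lemma}
\begin{proof}
By \eqref{eq:coco}, we have $\frac d{dt}\|x(t+h)-x(t)\|^2\leq-\|\dot x(t+h)-\dot x(t)\|^2$ for $h>0$. Integrate this inequality, divide by $h^2$ and let $h\to0$. Since $\dot x$ is locally Lipschitz, we obtain $\int_s^t\|\ddot x\|^2\leq v(s)^2-v(t)^2$. Both claims follow, the second by the Cauchy--Schwarz inequality.
\end{proof}

Consider stepsizes with $0<h_k\leq h_{k+1}\leq\min\{2h_k,1/20\}$, and set $t_0:=0$ and $t_{k+1}:=t_k+h_k$. Given $\tau_k\in[0,1]$, define
\begin{equation}\label{eq:scheme}
 \tilde y_k:=y_k-\tau_kh_kw_{k-1},\quad w_k:=A(\tilde y_k),\quad y_{k+1}:=y_k-h_kw_k,
\end{equation}
where $y_0:=x_0$ and $w_{-1}:=A(x_0)$. Computing $y_K$ takes $K+1$ evaluations. This is a (randomised) midpoint rule, as in \cite{KW}, whose predictor reuses the previous evaluation in the manner of Popov \cite{Pop}. In part~(i) below, we compare the trajectory with a piecewise linear interpolant, as is done for the implicit Euler method in \cite{NSV}.

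\begin{proposition}\label{p:scheme}
Let $\Delta_k:=v(t_k)^2-v(t_{k+1})^2$ and $K\geq1$.
\begin{enumerate}[(i)]
\item If $\tau_k=1/2$ for all $k$, then $\|y_K-x(t_K)\|^2\leq2\sum_{k<K}h_k^2\Delta_k$.
\item If the $\tau_k$ are independent and uniform on $[0,1]$, then $\mathbb E\|y_K-x(t_K)\|^2\leq54\sum_{k<K}h_k^3\Delta_k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $s_k:=t_k+\tau_kh_k$ and $E_k:=y_k-x(t_k)$, and let $t_{-1}=s_{-1}=\Delta_{-1}=0$. By Lemma~\ref{l:speed}, any two values of $\dot x$ on $[t_{k-1},t_{k+1}]$ differ in norm by at most $\eta_k:=\bigl(2h_k(\Delta_{k-1}+\Delta_k)\bigr)^{1/2}$. Since $h_{k+1}\leq2h_k$, we have
\begin{equation}\label{eq:eta}
 \sum_{k<K}h_k^2\eta_k^2\leq18\sum_{k<K}h_k^3\Delta_k.
\end{equation}

(i):~For $t\in[t_k,t_{k+1}]$, let $y(t):=y_k-(t-t_k)w_k$ and $G_k(t):=w_k+\dot x(t)=A(\tilde y_k)-A(x(t))$. Set $\Gamma_k:=\int_{t_k}^{t_{k+1}}\|G_k\|^2\,dt$ and $\Gamma_{-1}:=0$. Since
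$$ y(t)-\tilde y_k=-(t-s_k)w_k-\tfrac12h_k(w_k-w_{k-1}), $$
inequality \eqref{eq:coco} gives
$$ \frac d{dt}\|y-x\|^2=-2\langle G_k,y-x\rangle\leq-\|G_k\|^2+2(t-s_k)\langle G_k,w_k\rangle+h_k\langle G_k,w_k-w_{k-1}\rangle. $$
We substitute $2\langle G_k,w_k\rangle=\|G_k\|^2+\|w_k\|^2-v^2$ and integrate. As $s_k$ is the midpoint of the interval, the term with $\|w_k\|^2$ vanishes, and $\int_{t_k}^{t_{k+1}}(s_k-t)v(t)^2\,dt\leq h_k^2\Delta_k/8$. Applying Young's inequality to the last inner product, we arrive at
\begin{equation}\label{eq:det}
 \|E_{k+1}\|^2-\|E_k\|^2\leq-(1-h_k)\Gamma_k+\tfrac18h_k^2\Delta_k+\tfrac12h_k^2\|w_k-w_{k-1}\|^2.
\end{equation}
Choose $t$ and $t'$ at which $\|G_k\|^2$ and $\|G_{k-1}\|^2$ do not exceed their respective means. From $w_k-w_{k-1}=G_k(t)-G_{k-1}(t')+\dot x(t')-\dot x(t)$, we get
$$ h_k\|w_k-w_{k-1}\|^2\leq3\bigl(\Gamma_k+2\Gamma_{k-1}+h_k\eta_k^2\bigr). $$
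This also holds for $k=0$, because $w_{-1}=-\dot x(0)$. Insert it into \eqref{eq:det} and sum over $k<K$. The coefficient of $\Gamma_k$ is at most $-1+\frac52h_k+3h_{k+1}<0$. By \eqref{eq:eta}, what remains is at most $\sum_{k<K}(\frac18+27h_k)h_k^2\Delta_k$, which proves (i).

(ii):~Let $g_k:=w_k+\dot x(s_k)$, so that $g_{-1}=0$. We have
$$ E_{k+1}=E_k-h_kg_k+q_k\quad\text{and}\quad\tilde y_k-x(s_k)=E_k-\tau_kh_kg_{k-1}+\xi_k, $$
where the vectors
$$ q_k:=\int_{t_k}^{t_{k+1}}\bigl(\dot x(s_k)-\dot x(t)\bigr)\,dt\quad\text{and}\quad\xi_k:=\int_{t_k}^{s_k}\bigl(\dot x(s_{k-1})-\dot x(t)\bigr)\,dt $$
have norm at most $h_k\eta_k$. Applying \eqref{eq:coco} to $\tilde y_k$ and $x(s_k)$ gives
$$ -2\langle g_k,E_k\rangle\leq-\|g_k\|^2+2h_k\|g_k\|\bigl(\|g_{k-1}\|+\eta_k\bigr). $$
Expanding $\|E_{k+1}\|^2$ and using Young's inequality, we deduce
$$ \|E_{k+1}\|^2-\|E_k\|^2\leq2\langle E_k,q_k\rangle-h_k\|g_k\|^2+h_k^2\bigl(4\|g_k\|^2+\|g_{k-1}\|^2+3\eta_k^2\bigr). $$
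The vector $q_k$ has mean zero and is independent of $E_k$. After summing over $k<K$, the coefficient of $\|g_k\|^2$ is at most $-h_k+8h_k^2<0$. Taking expectations and using \eqref{eq:eta} proves (ii).
\end{proof}

\section{Optimal Convergence Rates}\label{s:rates}
We now combine the preceding sections, beginning with the known decay estimates in a form which is uniform over $T\in\Class(\gamma,\kappa)$. Let $D(t):=\dist(x(t),\Fix T)$. It is shown in \cite[Section~3]{CET} that $\frac d{dt}D^2\leq-v^2$ and $\|x(t)-\bar x\|\leq2D(t)$. Together with \eqref{eq:reg} and $D(0)\leq1$, the first of these gives
\begin{equation}\label{eq:decay}
 \int_t^{+\infty}v^2\,ds\leq D(t)^2\leq\begin{cases}\exp(-t/\kappa^2)&\text{if }\gamma=1,\\ C_{\gamma,\kappa}(1+t)^{-2\rho}&\text{if }\gamma<1.\end{cases}
\end{equation}
For \eqref{eq:km}, let $D_k:=\dist(x_k,\Fix T)$ and $\ell:=\inf_k\lambda_k(1-\lambda_k)$. The standard estimates used in \cite{BNP,BLT} are $D_{k+1}^2\leq D_k^2-\ell(D_k/\kappa)^{2/\gamma}$ and $\|x_k-\bar x\|\leq2D_k$. If $\gamma<1$, convexity of $s\mapsto s^{1-1/\gamma}$ shows that $D_k^{-1/\rho}$ grows by at least $\ell(1/\gamma-1)\kappa^{-2/\gamma}$ per step. Hence
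\begin{equation}\label{eq:decay km}
 \|x_N-\bar x\|\leq\begin{cases}2\exp\bigl(-\ell N/(2\kappa^2)\bigr)&\text{if }\gamma=1,\\ C_{\gamma,\kappa,\ell}N^{-\rho}&\text{if }\gamma<1.\end{cases}
\end{equation}

The stepsizes in \eqref{eq:scheme} will be chosen by means of the following lemma.

\begin{lemma}\label{l:mesh}
Let $T\in\Class(\gamma,\kappa)$ and $t_*>0$. Let $\phi\colon[0,+\infty)\to(0,+\infty)$ be nondecreasing with $\phi(t+\frac1{20})\leq2\phi(t)$ for all $t$. Set $h_k:=\min\{\frac1{20},\phi(t_k)\}$ and let $K$ be the first index with $t_K\geq t_*$. Then these stepsizes are admissible in \eqref{eq:scheme}, and
\begin{enumerate}[(i)]
\item $K\leq20t_*+1+2\int_0^{+\infty}dt/\phi(t)$,
\item $\sum_{k<K}W(t_k)\Delta_k\leq4W(0)+\int_0^{+\infty}W'v^2\,dt$ for every nonnegative, nondecreasing $C^1$ function $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Admissibility follows from $\phi(t_k)\leq\phi(t_{k+1})\leq2\phi(t_k)$. On $[t_k,t_{k+1}]$, we have $1/h_k\leq20+2/\phi(t)$, and integrating up to $t_K\leq t_*+\frac1{20}$ gives (i). By summation by parts, the sum in (ii) is at most
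$$ W(0)v(0)^2+\sum_{k=1}^{K-1}\bigl(W(t_k)-W(t_{k-1})\bigr)v(t_k)^2. $$
The claim follows because $v$ is nonincreasing and $v(0)\leq2D(0)\leq2$.
\end{proof}

Below, $a\lesssim b$ means that $a\leq Cb$ for a constant $C$, and $a\asymp b$ means that $a\lesssim b\lesssim a$. We treat H\"older regularity first.

\begin{theorem}\label{th:hoelder}
Let $\gamma\in(0,1)$, $\kappa\geq3$ and $\rho=\frac\gamma{2(1-\gamma)}$. On $\Class(\gamma,\kappa)$, the following hold for all $N\geq1$.
\begin{enumerate}[(i)]
\item For the limit of \eqref{eq:km}, $\edet_N\asymp\eran_N\asymp N^{-\rho}$.
\item For the limit of \eqref{eq:flow}, $\edet_N\asymp N^{-\min\{\rho,1\}}$ and $\eran_N\asymp N^{-\min\{\rho,3/2\}}$.
\end{enumerate}
The constants depend only on $\gamma$, $\kappa$ and, in (i), on $\ell$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:chain} with $L:=\max\{4,\lceil\sqrt N\rceil\}$, and rescale by $R=(10L)^{-2\rho}$ as in Lemma~\ref{l:scale}. For both systems, this gives
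$$ \eran_N\geq\frac{e^{-5}}{800}(10L)^{-2\rho}\gtrsim N^{-\rho}. $$
With \eqref{eq:decay km}, this proves (i). For \eqref{eq:flow}, Theorem~\ref{th:spiral} with $L=2$ and Lemma~\ref{l:scale} also give $\edet_N\gtrsim N^{-1}$ and $\eran_N\gtrsim N^{-3/2}$.

It remains to prove the upper bounds in (ii). Since $\|\bar x\|\leq2$, we may assume that $M:=N/30\geq1$. Use Lemma~\ref{l:mesh} with $\phi(t):=(1+t)^{5/4}/M$ and $t_*:=M$. Then $y_K$ requires $K+1\leq28M+2\leq N$ evaluations. Let $q:=1$ for the deterministic scheme and $q:=3/2$ for the randomised one, and put $\alpha:=\min\{\rho,q\}$. As $h_k\leq1$, we have
$$ h_k^{2q}\leq h_k^{2\alpha}\leq M^{-2\alpha}W(t_k)\quad\text{where}\quad W(t):=(1+t)^{5\alpha/2}. $$
Splitting the integral at the points $2^j-1$ and using \eqref{eq:decay}, we find
$$ \int_0^{+\infty}W'v^2\,dt\lesssim\sum_{j\geq0}2^{j(5\alpha/2-1)}2^{-2\alpha j}\lesssim1, $$
since $\alpha<2$. Proposition~\ref{p:scheme} and Lemma~\ref{l:mesh}(ii) now give $\mathbb E\|y_K-x(t_K)\|\lesssim M^{-\alpha}$. As $\|x(t_K)-\bar x\|\leq2D(t_K)\lesssim M^{-\rho}$, the proof is complete.
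\end{proof}

The schemes in this proof use neither $\gamma$ nor $\kappa$. We turn next to linear regularity, where $N^{\mathrm{det}}(\varepsilon)$ and $N^{\mathrm{ran}}(\varepsilon)$ denote the least $N$ for which $\edet_N\leq\varepsilon$ and $\eran_N\leq\varepsilon$, respectively.

\begin{theorem}\label{th:linear}
Let $\kappa\geq40$ and $0<\varepsilon\leq10^{-6}$. On $\Class(1,\kappa)$, the following hold.
\begin{enumerate}[(i)]
\item For the limit of \eqref{eq:km}, $N^{\mathrm{det}}(\varepsilon)\asymp N^{\mathrm{ran}}(\varepsilon)\asymp\kappa^2\log(1/\varepsilon)$.
\item For the limit of \eqref{eq:flow}, $N^{\mathrm{det}}(\varepsilon)\asymp\kappa^2\log(1/\varepsilon)+\kappa/\varepsilon$ and $N^{\mathrm{ran}}(\varepsilon)\gtrsim\kappa^2\log(1/\varepsilon)$.
\end{enumerate}
The constants are absolute, except that the upper bound in (i) depends on $\ell$.
\end{theorem}
\begin{proof}
Let $L:=\lfloor\kappa/10\rfloor\geq\max\{4,\kappa/20\}$. For both systems, Theorem~\ref{th:chain} and Lemma~\ref{l:scale} give $\eran_N\geq\frac1{800}\exp(-5N/L^2)$. Thus $\eran_N\leq\varepsilon$ forces
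$$ N\geq\frac{L^2}5\log\frac1{800\varepsilon}\geq\frac{L^2}{10}\log\frac1\varepsilon\geq L^2. $$
With \eqref{eq:decay km}, this proves (i). It also proves the randomised bound in (ii). If $\edet_N\leq\varepsilon$ for \eqref{eq:flow}, then $N\geq L^2$, so Theorem~\ref{th:spiral}(i) applies and yields $N\geq2^{-15}L/\varepsilon$.

For the upper bound in (ii), use Lemma~\ref{l:mesh} with
$$ W(t):=(1+t)(1+t/\kappa^2)^2,\quad\phi:=\varepsilon\sqrt W,\quad t_*:=2\kappa^2\log(1/\varepsilon). $$
Since $\int_0^{+\infty}t^{-1/2}(1+t/\kappa^2)^{-1}\,dt\leq4\kappa$, we have $K\lesssim\kappa^2\log(1/\varepsilon)+\kappa/\varepsilon$. Moreover, $W'(t)\leq3(1+t/\kappa^2)^2$. Splitting the integral at the multiples of $\kappa^2$ and using \eqref{eq:decay} gives
$$ \int_0^{+\infty}W'v^2\,dt\leq3\sum_{j\geq0}(j+2)^2e^{-j}\lesssim1. $$
By Proposition~\ref{p:scheme}(i) and Lemma~\ref{l:mesh}(ii), $\|y_K-x(t_K)\|\lesssim\varepsilon$, while $\|x(t_K)-\bar x\|\leq2\varepsilon$. Dividing $\varepsilon$ by an absolute constant finishes the proof.
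\end{proof}

The operators used so far depend on $N$, whereas the constant in Theorem~\ref{th:cet}(ii) is allowed to depend on $T$. Our last result shows that this freedom does not lead to a better order.

\begin{corollary}
Let $\gamma\in(0,1)$ and, for each $N$, let $\mathcal M_N$ be a method with $N$ evaluations. There exists $T\in\Class(\gamma,3)$, for which \eqref{eq:flow} and \eqref{eq:km} have the same limit $\bar x$, such that
$$ \limsup_{N\to+\infty}N^\rho\|\mathcal M_N(T)-\bar x\|>0 $$
with probability at least $1/4$. In particular, this holds surely if the methods are deterministic.
\end{corollary}
\begin{proof}
For $j\geq2$, let $T^j$ be the random model of Theorem~\ref{th:chain} with $L=2^j$ and $N=4^j$. Draw these independently and place them on mutually orthogonal subspaces of $\Hilbert$. Put $\kappa_j:=10\cdot2^j$ and $R_j:=c\kappa_j^{-2\rho}$, where $c\in(0,1]$. The orthogonal sum $T:=\sum_jT^j_{R_j}$ is nonexpansive, $\dist^2(0,\Fix T)\leq\sum_jR_j^2$, and both systems decouple along the subspaces. Let $b:=\|y-T(y)\|>0$. Applying \eqref{eq:scale} in each subspace gives
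$$ \dist(y,\Fix T)\leq b+\sum_j\min\{\kappa_jb,R_j\}\leq b+C_\gamma c^{1-\gamma}b^\gamma, $$
where the sum was split into two geometric series at $\kappa_j=(c/b)^{1-\gamma}$. For small $c$, it follows as in Lemma~\ref{l:scale} that $T\in\Class(\gamma,3)$.

Conditionally on the other summands, $\mathcal M_{4^j}$ is a method with $4^j$ evaluations of $T^j$. By Theorem~\ref{th:chain}, with probability at least $1/4$ its error is at least $e^{-5}R_j/200$, which is a fixed multiple of $(4^j)^{-\rho}$. By the reverse Fatou lemma, this happens for infinitely many $j$ with probability at least $1/4$. Fubini's theorem then provides a realisation of $T$ with the stated property.
\end{proof}

Two questions are left open. For randomised methods and the limit of \eqref{eq:flow}, we have not determined the joint dependence on $\kappa$ and $\varepsilon$ in Theorem~\ref{th:linear}. Also, the dimension of the operators in Section~\ref{s:chain} grows with $N$, so our results do not identify the optimal rates on a space of fixed finite dimension.

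\begin{thebibliography}{99}

\bibitem{AHLL} D.~Applegate, O.~Hinder, H.~Lu and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.} 201:133--184, 2023.

\bibitem{Bak} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{J. Complexity} 31:502--516, 2015. Russian original, 1959.

\bibitem{BNP} H.~H. Bauschke, D.~Noll and H.~M. Phan. Linear and strong convergence of algorithms involving averaged nonexpansive operators. \emph{J. Math. Anal. Appl.} 421:1--20, 2015.

\bibitem{BLT} J.~M. Borwein, G.~Li and M.~K. Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. \emph{SIAM J. Optim.} 27:1--33, 2017.

\bibitem{BC} R.~I. Bo\c{t} and E.~R. Csetnek. A dynamical system associated with the fixed points set of a nonexpansive operator. \emph{J. Dynam. Differential Equations} 29:155--168, 2017.

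\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184:71--120, 2020.

\bibitem{CET} E.~R. Csetnek, A.~Eberhard and M.~K. Tam. Convergence rates for boundedly regular systems. \emph{Adv. Comput. Math.} 47, 2021. arXiv:2004.00818.

\bibitem{D} J.~Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In \emph{Conference on Learning Theory}, 2020. arXiv:2002.08872.

\bibitem{HM} S.~Heinrich and B.~Milla. The randomized complexity of initial value problems. \emph{J. Complexity} 24:77--88, 2008.

\bibitem{Kac} B.~Z. Kacewicz. How to increase the order to get minimal-error algorithms for systems of ODE. \emph{Numer. Math.} 45:93--104, 1984.

\bibitem{KW} R.~Kruse and Y.~Wu. Error analysis of randomized Runge--Kutta methods for differential equations with time-irregular coefficients. \emph{Comput. Methods Appl. Math.} 17:479--498, 2017.

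\bibitem{L} F.~Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.} 15:405--418, 2021.

\bibitem{MR} R.~T. Marcavillaca and F.~Rold\'an. Convergence rates of inertial dynamics under metric subregularity. arXiv:2612.08217, 2026.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{NSV} R.~H. Nochetto, G.~Savar\'e and C.~Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. \emph{Comm. Pure Appl. Math.} 53:525--589, 2000.

\bibitem{PR} J.~Park and E.~K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{International Conference on Machine Learning}, 2022.

\bibitem{Pop} L.~D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Math. Notes} 28:845--848, 1980.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems}, 2016.

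\end{thebibliography}

\end{document}
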